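# An Exact Width–Accuracy Law for Frozen Encoders on Random Relational Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Many relational database (RDB) foundation models flatten each multi-hop neighborhood with a frozen encoder and leave prediction to an in-context decoder. How much accuracy does flattening cost, and can pre-training, or showing labels to the encoder, win it back? We answer these questions asymptotically in a random model. Neighborhoods are trees with diverging fan-outs, tables have $d$ independent binary columns, and labels come from a single-channel graph neural network that uses $s\to\infty$ of the columns. For $\omega$ outside a discrete set, the largest fraction of label variance that any encoder can retain in $d^\omega$ bits converges to the probability that an explicit branching process produces a tree of cost below $\omega$. A parameter-free encoder attains this limit, and a second formula gives the limit for column-wise encoders. Neither limit changes if the encoder sees $o(s\log(2d/s))$ noisy labeled neighborhoods disjoint from the query. For chain schemas with one attribute table, a linear readout and $s=d^{o(1)}$, we also solve the critical regime of $\alpha s\log d$ labels with Gaussian noise. Below an explicit threshold on $\alpha$, the labels effectively leave $d^{1-\gamma}$ columns, and correlation screening is an optimal way to use them. Above it, every polynomial width retains all the variance.

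## 1. Introduction

An RDB foundation model must serve prediction tasks that are unknown when its encoder is built. Xu et al. (2026a) argue that such an encoder should compress each column separately, a principle they call JUICE, and that it then needs no trainable parameters. Hudovernik et al. (2026) reply that column-wise aggregates miss interactions within a row, and they feed labels to a pre-trained encoder instead. Follow-up work shows that such labels can be uninformative (Xu & Wipf, 2026) and argues that interactions trouble every fixed encoder (Xu et al., 2026b).

These arguments rest largely on counterexamples. They leave open the quantity under dispute: **the best accuracy that any frozen encoder can reach with a given width and a given number of labels**. We compute it for random tree-shaped neighborhoods with independent cells and single-channel graph neural network (GNN) tasks, in the limit of many columns and large fan-outs. Within this model our contributions are as follows.

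- We determine the optimal accuracy at every non-critical polynomial width, for any fixed tree schema and any Lipschitz activations. The upper bound on accuracy covers all encoders, however they are trained. One parameter-free encoder matches it for all activations at once.
- We determine the same curve for column-wise encoders, and hence the exact asymptotic value of mixing columns.
- We prove that labels from disjoint neighborhoods are asymptotically useless to the encoder until their number is of the order needed to learn the task outright. For sparse tasks on chain schemas with one attribute table and a linear readout, we find the exact exchange rate between labels and width. Xu et al. (2026a) had left the analysis of labels inside the encoder to future work.

Branching processes have been used to describe deep kernels, and staircase laws are known for random features with a linear head. Here both the encoder and the decoder are arbitrary, and the steps of the staircase depend on the fan-outs. Appendix A gives the comparison.

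## 2. RDB Predictive Modeling on Random Databases

Logarithms are natural, and all limits are taken as $d\to\infty$ with the schema fixed.

### 2.1 Neighborhoods and Tasks

**Definition 2.1 (neighborhoods).** The schema is a finite rooted tree of tables. A neighborhood has one row in the root table. For each non-root table $t$, every row of its parent table has $N_t$ child rows in $t$, where $N_t\to\infty$. Let $n_t$ be the number of rows of $t$ in the neighborhood, and assume
$$\log n_t/\log d\to\nu_t\in[0,\infty).$$
Some tables, including all childless ones, are *attribute tables* with $d$ columns each. The others hold only keys. The cells $x_{r,a}$ are independent and uniform on $\{\pm1\}$, and $X$ denotes all of them.

**Definition 2.2 (tasks).** Let $s$ divide $d$, with $s\to\infty$. Split the columns of each attribute table $t$ into $s$ equal blocks. The vector $w_t\in\mathbb R^d$ has one nonzero entry $\pm s^{-1/2}$ in each block. The blocks are independent, and each is uniform over its $q=2d/s$ possible values. Write $w=(w_t)_t$, and call a column *active* if its entry is nonzero. For a row $r$ of table $t$, put
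$$
S_r=\beta_{t,0}\langle w_t,x_r\rangle+\sum_{t'\text{ child of }t}\frac{\beta_{t'}}{\sqrt{N_{t'}}}\sum_{\substack{c\in t'\\ c\text{ child of }r}}V_c,
\qquad
V_r=\frac{\sigma_t(S_r)-\mathbb E\sigma_t(S_r)}{\sqrt{\operatorname{Var}\sigma_t(S_r)}} .
$$
Each $\sigma_t$ is fixed, Lipschitz and nonconstant. The fixed weights satisfy $\beta_{t,0}^2+\sum_{t'}\beta_{t'}^2=1$, with $\beta_{t,0}=0$ for tables without attributes. The target is $f=f_w(X)=V_{\rm root}$.

This is a single-channel GNN with mean aggregation and standardization. The standardizing constants do not depend on $w$. Taking $s=d$ gives dense tasks, and taking $s\ll d$ makes most columns irrelevant.

A *labeled example* is an independent neighborhood $X_i$ together with $y_i=f_w(X_i)+\xi_i$. The noise $\xi_i\sim\mathcal N(0,\Delta)$ is independent of everything else, and $\Delta>0$ is fixed.

### 2.2 Frozen Encoders

Let $\Theta$ be everything the encoder knows besides the query neighborhood: pre-training data, random seeds and labeled examples. We require that $X$ be independent of $(w,\Theta)$.

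**Definition 2.3.** An encoder with budget $B$ is any map $Z=g(X,\Theta)\in\{0,1\}^B$. It is *column-wise* if, given $\Theta$, each output bit depends on the cells of one column only. Its accuracy is
$$R^2(g)=\mathbb E\big(\mathbb E[f\mid Z,\Theta,w]\big)^2 .$$
Let $\mathcal R_d(\omega)$ and $\mathcal R_d^{\rm col}(\omega)$ be the suprema of $R^2$ over all encoders and over column-wise encoders, respectively, with $B=\lfloor d^\omega\rfloor$.

Thus $1-R^2$ is the mean squared error of the best decoder that knows the task. No in-context learning (ICL) decoder can do better. Features with $d^{o(1)}$ bits of precision give the same exponent $\omega$ whether we count features or bits. A supervised encoder, which knows $w$, needs only the single feature $f$.

## 3. A Branching Process for RDB Encoders

### 3.1 Shapes and Their Costs

Let $G$ be standard normal, and let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. The numbers
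$$p_{t,j}=\frac{\big(\mathbb E[\sigma_t(G)\mathrm{He}_j(G)]\big)^2}{j!\,\operatorname{Var}\sigma_t(G)},\qquad j\ge1,$$
sum to one for each $t$.

**Definition 3.1 (random shape).** Start from one vertex whose type is the root table. A vertex of type $t$ has $j$ children with probability $p_{t,j}$. Each child is independently a *leaf* with probability $\beta_{t,0}^2$, or a vertex of child type $t'$ with probability $\beta_{t'}^2$. The resulting finite tree $\tau$, up to type-preserving isomorphism, is a *shape*.

A shape describes an interaction, with each leaf standing for a column. Two leaves under one vertex, for instance, describe a product of two cells in the same row. Let $\ell(u)$ be the number of leaves at or below the vertex $u$.

> An interaction can be aggregated up to any table on its way to the root. Stopping low means storing many rows, and stopping high means storing many combinations of columns. Each leaf takes its cheapest stopping point, and the most expensive leaf sets the width.

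**Definition 3.2 (cost).** Let $0\le\gamma<1$. A non-root vertex $u$ whose parent has type $t$ has price
$$\operatorname{price}_\gamma(u)=\nu_t+(1-\gamma)\,\ell(u).$$
For a leaf $\lambda$, let $\operatorname{path}(\lambda)$ consist of $\lambda$ and its non-root ancestors. Define
$$
c_\gamma(\tau)=\max_\lambda\min_{u\in\operatorname{path}(\lambda)}\operatorname{price}_\gamma(u),
\qquad
c^{\rm col}_\gamma(\tau)=\max_\lambda\min_{\substack{u\in\operatorname{path}(\lambda)\\ \ell(u)=1}}\operatorname{price}_\gamma(u).
$$
A number $\omega>0$ is *$\gamma$-regular* if it differs from $\nu_t+(1-\gamma)\ell$ for every table $t$ and every integer $\ell\ge1$.

The parameter $\gamma$ is zero until Section 4.2.

### 3.2 A Sum–Product Implementation

A *tuple* $A$ assigns pairwise distinct columns to the leaves of a shape, each taken from the table of that leaf's parent. For a non-root vertex $u$ and a row $r$ of its parent's table, define
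$$
T_u(r;A)=
\begin{cases}
x_{r,a}, & u\text{ is a leaf assigned column }a,\\[2pt]
N_{t}^{-1/2}\displaystyle\sum_{\substack{c\in t\\ c\text{ child of }r}}\ \prod_{u'\text{ child of }u}T_{u'}(c;A), & u\text{ has type }t .
\end{cases}
\tag{1}
$$
These are nested `GROUP BY` sums of products. Let $T_A$ be the product of $T_u(\text{root row};A)$ over the children $u$ of the root.

The **sum–product encoder** stores $T_u(r;A)$ for every possible subtree $u$ of price below $\omega$, every row $r$, and every choice of columns for the leaves below $u$. Its column-wise version keeps only subtrees with one leaf. Those features are JUICE sums along meta-paths, grouped by the rows of the root or of an intermediate table. Neither version depends on the activations, the weights or $s$.

## 4. Analytical Results

### 4.1 The Width Law

**Theorem 4.1.** *In the model of Section 2, suppose $I(w;\Theta)=o(s\log q)$. For every $0$-regular $\omega$,*
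$$
\mathcal R_d(\omega)\to\mathbb P\big[c_0(\tau)<\omega\big],
\qquad
\mathcal R^{\rm col}_d(\omega)\to\mathbb P\big[c^{\rm col}_0(\tau)<\omega\big].
$$
*The two versions of the sum–product encoder attain these limits without using $\Theta$.*

Pre-training on other tasks carries no information about $w$, so it cannot improve either limit. A set of $k$ labeled examples carries at most $\frac k2\log(1+1/\Delta)$ nats about $w$. The theorem therefore also covers encoders that see $k=o(s\log q)$ labels.

The next result shows that this range of $k$ is sharp, and that the decoder need not be told the task.

**Proposition 4.2.** *Consider the same model, with $(\sigma_t)$ and $(\beta)$ known but $w$ unknown.*

1. *The limits in Theorem 4.1 are attained by an ICL decoder given $n$ encoded labeled examples, whenever $n/(s\log q)\to\infty$.*
2. *If $\Theta$ contains $k$ labeled examples and $k/(s\log q)\to\infty$, then $\mathcal R_d(\omega)\to1$ for every $\omega>0$.*

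Theorem 4.1 also locates the JUICE principle. Mixing columns gains exactly $\mathbb P[c_0(\tau)<\omega<c_0^{\rm col}(\tau)]$. A vertex above two or more leaves has price at least $2$, while a leaf has price $\nu_t+1$. So the gain is zero if $\omega<2$, or if every $\nu_t\le1$. Outside these cases it can be large, as Section 5 shows.

### 4.2 Trading Labels for Width

It remains to understand $k\asymp s\log q$. Call the model a *sparse chain* if all of the following hold:

- the schema is a path with at least one table below the root;
- only the last table has attributes;
- $\sigma_{\rm root}$ is the identity;
- $s=d^{o(1)}$.

Let $p=\prod_tp_{t,1}$ be the probability that $\tau$ has exactly one leaf. Define
$$
\alpha^*=\frac{2}{\log(1+1/\Delta)},\qquad \gamma=\frac{\alpha p}{2(1+\Delta)} .
$$
Since $\log(1+1/\Delta)>1/(1+\Delta)$, we have $\gamma<1$ for all $\alpha\le\alpha^*$.

**Theorem 4.3.** *In a sparse chain, let $\Theta$ consist of $k=\lfloor\alpha s\log d\rfloor$ labeled examples, with $\alpha>0$ fixed.*

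1. *If $\alpha<\alpha^*$, then for every $\gamma$-regular $\omega$,*
$$
\mathcal R_d(\omega)\to\mathbb P\big[c_\gamma(\tau)<\omega\big],
\qquad
\mathcal R_d^{\rm col}(\omega)\to\mathbb P\big[c^{\rm col}_\gamma(\tau)<\omega\big].
$$
*To attain these limits, rank the columns by the absolute inner product between their neighborhood means and the labels. Keep the top $d^{1-\gamma+\eta}$, for a small enough $\eta>0$, and apply the sum–product encoder to them.*

2. *If $\alpha>\alpha^*$, then $\mathcal R_d(\omega)\to1$ for every $\omega>0$.*

Below $\alpha^*$, no task-conditioned architecture asymptotically improves on screening followed by fixed aggregation. Above $\alpha^*$, the encoder has enough labels to solve the task itself.

## 5. A Worked Example

Take the chain customer → orders → items, with attributes in the items table, ReLU activations at both hops, and a linear readout. For ReLU, $p_{t,1}\approx0.733$, $p_{t,2}\approx0.233$ and $p_{t,3}=0$.

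Let $\nu_{\rm orders}=3/2$ and $\nu_{\rm items}=5/2$. The order vertex then has price $\ell(u)$, an item vertex has price $3/2+\ell(u)$, and a leaf has price $7/2$. Theorem 4.1 gives the following limits.

| Width exponent $\omega$ | Best encoder | Best column-wise encoder |
|---|---|---|
| $(0,1)$ | 0 | 0 |
| $(1,2)$ | 0.538 | 0.538 |
| $(2,2.5)$ | 0.835 | 0.538 |
| $(2.5,3)$ | 0.842 | 0.670 |
| $(3,3.5)$ | 0.922 | 0.670 |
| above $3.5$ | 1 | 1 |

Now suppose $s=d^{o(1)}$ and $\Delta=0.1$. Theorem 4.3 gives $\alpha^*\approx0.834$. Just below this threshold, the labels have only reduced the effective number of columns from $d$ to about $d^{0.80}$. Just above it, the loss from flattening vanishes.

Depth is expensive. Extend the chain to $H$ ReLU hops, and suppose the first table below the root has $\nu_t>\omega-1$. The limit in Theorem 4.1 is then the probability that generation $H$ of a Galton–Watson process has fewer than $\omega$ members. For $1<\omega<2$ this is about $0.733^H$, and for every fixed $\omega$ it tends to zero as $H$ grows.

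## 6. Discussion

In this model, a parameter-free encoder is asymptotically as accurate as any pre-trained one. The column-wise restriction is a separate matter, and it can be costly when neighborhoods have more rows than columns. The remaining gap to supervised learning is due to freezing the encoder, and it shrinks only with more width or with a number of labels comparable to the entropy of the task.

The results have definite limits. They assume independent cells, balanced neighborhoods and a single-channel teacher, and they do not describe the transitions at critical widths. The decoders use exhaustive search. Labels come from neighborhoods disjoint from the query, so we address their use in selecting features, but not the use of an entity's past labels as features. Theorem 4.3 leaves open the critical label regime for several attribute tables or for dense tasks.

## References

- Ahn, K., Medarametla, D., and Potechin, A. Graph matrices: norm bounds and applications. arXiv:1604.03423, 2016.
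- Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks. *NeurIPS*, 2016.
- Fan, J. and Lv, J. Sure independence screening for ultrahigh dimensional feature space. *JRSS B*, 2008.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
- Hu, L., Jayant, A., Li, P., Okoroafor, P., and Shetty, A. Communication complexity of universal features. arXiv:2610.27402, 2026.
- Hudovernik, V., et al. KumoRFM-2: scaling foundation models for relational learning. arXiv:2604.12596, 2026.
- Joseph, A. and Barron, A. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.
- Kanter, J. M. and Veeramachaneni, K. Deep feature synthesis. *DSAA*, 2015.
- Liang, T. and Tran-Bach, H. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.
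- Liberty, E., Mitzenmacher, M., Thaler, J., and Ullman, J. Space lower bounds for itemset frequency sketches. *PODS*, 2016.
- Malyutov, M. B. The separating property of random matrices. *Mathematical Notes*, 1978.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
- Scarlett, J. and Cevher, V. Limits on support recovery with probabilistic models. *IEEE Trans. Inf. Theory*, 2017.
- Xu, L. and Wipf, D. Parameter-free encoders remain viable for RDB foundation models. arXiv:2607.05476, 2026.
- Xu, L., Zhang, Y., Gan, Q., Wang, M., and Wipf, D. No need to train your RDB foundation model. arXiv:2602.13697, 2026a.
- Xu, L., Hu, Y., He, J., and Wipf, D. Why tabular foundation models excel on relational data they have never seen. arXiv:2611.02936, 2026b.

## Appendix A. Extended Related Work

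**Task-agnostic compression.** Hu et al. (2026) bound the length of a code that serves every task in a class by its dual VC dimension. We instead compute the accuracy curve for a specific task distribution. For a single table, the competition between storing rows and storing all query answers appears in the itemset sketches of Liberty et al. (2016). The features in (1) are of the kind generated by deep feature synthesis (Kanter & Veeramachaneni, 2015).

**Kernels and random matrices.** Composing Hermite generating functions across layers is due to Daniely et al. (2016), and Liang & Tran-Bach (2022) interpret the composition as a branching process. In our model, child rows play the role of hidden units. Ghorbani et al. (2021) prove a staircase law in the polynomial degree for random features and kernels. The minimum in Definition 3.2 is analogous to the minimum vertex separator that controls graph matrix norms (Ahn et al., 2016), though we do not use those bounds.

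**Sparse recovery.** Our block prior is that of sparse superposition codes (Joseph & Barron, 2012). The likelihood bound (8) follows the method of Malyutov (1978) and Scarlett & Cevher (2017). The value $\alpha^*$ is the analogue of the all-or-nothing threshold of Reeves et al. (2019), and marginal screening is due to Fan & Lv (2008). The new content of Theorem 4.3 is that screening is optimal among all encoders below that threshold.

## Appendix B. Technical Proofs

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. Constants $C$ may depend on the fixed model and on the shape, but not on $d$.

For a shape $\tau$ with $\ell$ leaves, let $w_A$ be the product of the entries of $w$ at the columns of $A$, and put
$$F_\tau=\sum_Aw_AT_A .$$
We use three facts.

**(F1)** Every monomial of $T_A$ contains exactly one cell from each column of $A$, and $\|T_A\|=1$ by induction on (1). Tuples with different column sets therefore give orthogonal $T_A$, and
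$$\Big\|\sum_Az_AT_A\Big\|^2\le\ell!\sum_Az_A^2 .$$

**(F2)** A polynomial $P$ of degree $j$ in independent uniform signs satisfies $\|P\|_{L^r}\le(r-1)^{j/2}\|P\|$ for $r\ge2$. This is hypercontractivity (O'Donnell, 2014, Theorem 9.21).

**(F3)** Let $x$ be a vector of independent uniform signs, let $Z$ have $B$ bits, and put $m=\mathbb E[x\mid Z]$. Then $\mathbb E\,mm^\top\preceq I$ and $\mathbb E|m|^2\le2B$. The first claim is Jensen's inequality. For the second, Pinsker's inequality and independence give $\frac12\sum_i\mathbb Em_i^2\le\sum_iI(x_i;Z)\le I(x;Z)\le B$.

### B.1 Expanding the Target over Shapes

**Lemma B.1.** *There are constants $\mu_\tau$ such that, for every $w$ and every finite set $\mathcal S$ of shapes,*
$$
\Big\|\sum_{\tau\in\mathcal S}\mu_\tau F_\tau\Big\|^2\to\mathbb P(\mathcal S),
\qquad
\Big\|f-\sum_{\tau\in\mathcal S}\mu_\tau F_\tau\Big\|^2\to1-\mathbb P(\mathcal S).
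$$

*Proof:* The norms do not depend on $w$, by symmetry. Regard the $s$ active cells of a row $r$ as further children of $r$. They have type "leaf", value $V=\operatorname{sign}(w_a)x_{r,a}$, fan-out $s$ and weight $\beta_{t,0}$. Then $S_r$ is a weighted sum of independent standardized children.

Induction up the schema shows that $S_r$ and $V_r$ have bounded fourth moments and that $S_r$ converges in law to $G$. In particular, the standardizing constants converge to their Gaussian values.

**An orthogonal family.** Consider a shape rooted at any table, and a row $r$ of that table. A *map* sends the root to $r$ and every other vertex to a child, of the correct type, of the image of its parent. Its monomial is the product of $V$ over the images of the leaves. Let $\tilde F_\tau$ be the sum of the monomials of all injective maps, divided by the square root of the number of all maps.

At the root table, $F_\tau$ is the same expression summed over the maps whose leaves use distinct columns. Each of the two families contains all but an $o(1)$ fraction of the maps. Within their union, at most $\ell!$ maps share a monomial, since a map is determined by its ordered list of cells. Hence $\|F_\tau-\tilde F_\tau\|\to0$.

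The monomial of an injective map determines its image. So different shapes give orthogonal $\tilde F_\tau$, and $\|\tilde F_\tau\|^2\to|\operatorname{Aut}\tau|$.

**The coefficients.** We show by induction that $\mathbb E[V_r\tilde F_\tau]$ has a limit $\zeta_\tau$, and that $\zeta_\tau^2/|\operatorname{Aut}\tau|$ is the probability of $\tau$ under the process started at its root type. For a single leaf, $\zeta=1$.

Let the root of $\tau$ have type $t$ and subtrees $\tau_1,\dots,\tau_j$, with weights $\beta_i$ and fan-outs $N_i$. Each $\tilde F_{\tau_i}$ is centered. Taylor expansion and the fourth-moment bound give, for real $\theta$,
$$\sqrt{N_i}\;\mathbb E\big[e^{\mathrm i\theta\beta_iV/\sqrt{N_i}}\tilde F_{\tau_i}\big]\to \mathrm i\theta\beta_i\zeta_{\tau_i}.$$
Now sum over the assignments of $\tau_1,\dots,\tau_j$ to distinct children of $r$. By independence of the children,
$$
\mathbb E\big[e^{\mathrm i\theta S_r}\tilde F_\tau\big]\to(\mathrm i\theta)^je^{-\theta^2/2}\prod_i\beta_i\zeta_{\tau_i}
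=\mathbb E\big[e^{\mathrm i\theta G}\mathrm{He}_j(G)\big]\prod_i\beta_i\zeta_{\tau_i}.
$$
Finite combinations $P$ of the functions $e^{\mathrm i\theta x}$ are dense in Gaussian $L^2$. Also $\|(\sigma_t-P)(S_r)\|\to\|(\sigma_t-P)(G)\|$. By Cauchy–Schwarz, the last limit therefore extends to $\sigma_t$, which gives
$$\zeta_\tau^2=j!\,p_{t,j}\prod_i\beta_i^2\zeta_{\tau_i}^2 .$$
If the isomorphism classes among the $\tau_i$ have multiplicities $m_1,m_2,\dots$, then $|\operatorname{Aut}\tau|=\prod_hm_h!\prod_i|\operatorname{Aut}\tau_i|$. Dividing by this number gives the multinomial probability of Definition 3.1.

Take $\mu_\tau=\zeta_\tau/|\operatorname{Aut}\tau|$. Both claims follow from orthogonality and $\|f\|=1$. ∎

### B.2 Expensive Shapes Cannot Be Encoded

**Lemma B.2.** *Fix a shape with $\ell$ leaves, a leaf $\lambda$, and a set $\mathcal L$ of at most $D$ columns from each table. Let*
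$$P=\min_{u\in\operatorname{path}(\lambda)}n_{\operatorname{parent}(u)}D^{\ell(u)},$$
*where $n_{\operatorname{parent}(u)}$ is the number of rows in the table of the parent of $u$. Every $B$-bit function $Z$ of $X$ satisfies*
$$
\sum_{A\subset\mathcal L}\big\|\mathbb E[T_A\mid Z]\big\|^2\le C\,D^\ell\sqrt{B/P}. \tag{2}
$$
*If $Z$ is column-wise, (2) holds with the minimum restricted to $\ell(u)=1$.*

*Proof:* Let $u_0,\dots,u_{h+1}=\lambda$ be the path from the root to $\lambda$, and let $N_j$ be the fan-out of the table of $u_j$. Write a tuple as $(a,A)$, where $a$ is the column of $\lambda$.

For a row $r_j$ of the table of $u_j$, let $Q_j(r_j;A)$ be the product of $T_u(r_j;A)$ over the children $u\ne u_{j+1}$ of $u_j$. It has norm one. For a row $r=r_h$ with ancestors $r_0,\dots,r_{h-1}$, put
$$M(A,r)=(N_1\cdots N_h)^{-1/2}\prod_{j=0}^hQ_j(r_j;A).$$
Then $T_{(a,A)}=\sum_rM(A,r)\,x_{r,a}$.

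**The spectrum of $M$ is spread out.** Fix $A$ and $A'$. Set $\bar W_{h+1}=1$ and, moving up the path,
$$
W_j(r_j)=Q_j(r_j;A)\,Q_j(r_j;A')\,\bar W_{j+1}(r_j),
\qquad
\bar W_j(r_{j-1})=\frac1{N_j}\sum_{r_j\text{ child of }r_{j-1}}W_j(r_j).
$$
Thus $W_0=(MM^\top)(A,A')$. Hölder's inequality and (F2) give $\|W_j\|\le C\|\bar W_{j+1}\|$.

Let $\chi_j$ be the indicator that $A$ and $A'$ use the same set of columns below $u_{j+1}$. In particular $\chi_h=1$. For $j<h$, the variable $W_{j+1}$ is an average of products of two unit-norm polynomials, and as in (F1) these are orthogonal unless $\chi_j=1$. So $|\mathbb EW_{j+1}|\le\chi_j$. Different children are independent, so
$$\|\bar W_{j+1}\|^2\le\chi_j+\|W_{j+1}\|^2/N_{j+1}.$$
Iterating gives $\|W_0\|^2\le C\sum_{j=0}^h\chi_j/(N_1\cdots N_j)$.

At most $\ell!\,D^{2\ell-1-\ell(u_{j+1})}$ pairs $(A,A')$ in $\mathcal L$ have $\chi_j=1$. Summing over pairs, and writing $\|\cdot\|_F$ for the Frobenius norm, we get
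$$
\mathbb E\|MM^\top\|_F^2\le C\,D^{2\ell-1}/P. \tag{3}
$$

**Establishing (2) for general encoders.** Form a set $J$ by keeping each column of $\mathcal L$ in the table of $u_h$ independently with probability $1/2$. A given tuple has $a\in J$ and $A\cap J=\emptyset$ with probability at least $2^{-\ell}$. It therefore suffices to bound the sum over such tuples for each fixed $J$.

Let $Y$ consist of all cells outside the columns $J$. Let $M_J$ be the submatrix of $M$ with $A\cap J=\emptyset$, which is a function of $Y$. For $a\in J$, let $m_a$ be the conditional mean of column $a$ given $(Z,Y)$, and put $K_a=\mathbb E[m_am_a^\top\mid Y]$.

Applying (F3) conditionally on $Y$ gives $K_a\preceq I$ and $\sum_a\operatorname{tr}K_a\le2B$. Hence
$$\sum_a\|K_a\|_F\le\sum_a\sqrt{\operatorname{tr}K_a}\le\sqrt{2BD}.$$
Conditioning on $Y$ as well as $Z$ can only increase the norms in (2). The restricted sum is thus at most
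$$
\mathbb E\sum_{a\in J}\operatorname{tr}\big(K_aM_J^\top M_J\big)\le\sqrt{2BD}\;\mathbb E\|M_JM_J^\top\|_F .
$$
Now apply (3).

**Establishing (2) for column-wise encoders.** Suppose column $a$ receives $B_a$ bits. Let $m_a$ be its conditional mean given those bits, and put $K_a=\mathbb E\,m_am_a^\top$. Revealing all other columns gives
$$\|\mathbb E[T_{(a,A)}\mid Z]\|^2\le\operatorname{tr}(K_a\Sigma),
\qquad \Sigma_{rr'}=\mathbb E[M(A,r)M(A,r')].$$
Let $u_j$ be the lowest ancestor of $\lambda$ with at least two leaves, or the root if $\ell=1$. Let $n$ be the number of rows in its table. The restricted minimum is then $P=nD$.

The entry $M(A,r)$ depends on $r$ only through its ancestor $r_j$. Different values of $r_j$ give orthogonal polynomials, because the other leaves below $u_j$ then occupy different cells. So $\Sigma$ consists of $n$ equal constant diagonal blocks and has trace one. Its operator norm is $1/n$.

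By (F3), each term is at most $2B_a/n$, and the sum is at most $2D^\ell B/P$. The sum is also at most $D^\ell$. The geometric mean of these two bounds is (2). ∎

The next lemma carries this bound over to the task distribution that remains after $\Theta$ has been seen. Write $\Pi$ for conditional expectation given $(Z,\Theta,w)$.

**Lemma B.3.** *Let $\mathcal L$, as in Lemma B.2, be a function of $\Theta$. Suppose $(\psi_A)$ is a function of $(w,\Theta)$, supported on tuples in $\mathcal L$, such that*
$$
\mathbb E\sum_A(w_A-\psi_A)^2\to0,
\qquad
\mathbb E\Big[\Big(\sum_A\psi_Az_A\Big)^2\,\Big|\,\Theta\Big]\le\Gamma\sum_Az_A^2\quad\text{for all arrays }z .
\tag{4}
$$
*Then $\|\Pi F_\tau\|^2\le C\,\Gamma D^\ell\sqrt{B/P}+o(1)$, uniformly over the encoders in the corresponding class.*

*Proof:* By (F1), replacing $w_A$ with $\psi_A$ changes $F_\tau$ by $o(1)$ in $L^2$. Given $\Theta$, the pair $(X,Z)$ is independent of $w$. Hence
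$$\Pi\sum_A\psi_AT_A=\sum_A\psi_A\,\mathbb E[T_A\mid Z,\Theta].$$
Apply (4) conditionally on $(Z,\Theta)$, with $z$ restricted to tuples in $\mathcal L$. Then apply (2) conditionally on $\Theta$. ∎

### B.3 Proof of Theorem 4.1

Call a shape *cheap* if its cost, $c_0$ or $c_0^{\rm col}$ according to the class of encoders, is below $\omega$. By regularity, every other shape has cost strictly above $\omega$. Call those shapes *expensive*.

**Attaining the limit.** Only finitely many subtrees have price below $\omega$. Each contributes at most $d^{\operatorname{price}_0(u)+o(1)}$ features. Up to a known normalization, each feature is an integer with $O(\log d)$ bits. So the sum–product encoder fits in $d^\omega$ bits for large $d$.

In a cheap shape, the path to every leaf contains a stored vertex. The topmost stored vertices cover all the leaves, so (1) computes every $T_A$ from the stored features. Thus $F_\tau$ is a function of $(Z,w)$. Lemma B.1, applied to finite sets of cheap shapes, gives $\liminf R^2\ge\mathbb P[\text{cheap}]$.

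**Controlling the side information.** Fix $\eta>0$ and order all the blocks of all tables. Let $w_b$ be block $b$ of $w$, and let $\pi_b$ be its law given $\Theta$ and the earlier blocks. Put $\mathrm{KL}_b=\mathrm{KL}(\pi_b\,\|\,\text{uniform})$. By the chain rule, the average of $\mathbb E\,\mathrm{KL}_b$ over blocks equals $\varepsilon\log q$, where $\varepsilon\to0$.

Call a value of block $b$ *heavy* if its $\pi_b$-probability exceeds $d^\eta/q$, and *light* otherwise. Since $x\log x\ge-1$,
$$\pi_b(\text{heavy})\le\frac{\mathrm{KL}_b+1}{\eta\log d}.$$
The right side tends to zero on average, because $q\le2d$.

Next, $s\,|\mathbb E_{\pi_b}w_b|^2=\sum_a\big(\pi_b(a,+)-\pi_b(a,-)\big)^2$. Pinsker's inequality bounds this by $2\,\mathrm{KL}_b$. It is also at most $\max\pi_b\le(\mathrm{KL}_b+\log2)/\log q$. Its average is therefore at most
$$\min\Big\{2\varepsilon\log q,\ \varepsilon+\frac{\log2}{\log q}\Big\}\le\varepsilon+\sqrt{2\varepsilon}\to0 .$$
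Define
$$\tilde w_b=w_b\mathbf 1_{\rm light}-\mathbb E_{\pi_b}[w_b\mathbf 1_{\rm light}].$$
The two estimates above give $\mathbb E|w-\tilde w|^2\to0$, and $|\tilde w_t|\le2$ for each table. Given $\Theta$, the $\tilde w_b$ are martingale differences. Their conditional covariances are at most
$$\frac1s\cdot\frac{2d^\eta}{q}\,I=d^{\eta-1}I .$$

Let $\psi_A=\tilde w_A$ if the columns of $A$ lie in distinct blocks. Otherwise let $\psi_A=0$, noting that then $w_A=0$ as well. Telescoping the product gives $\sum_A(w_A-\psi_A)^2\le C|w-\tilde w|^2$, which is the first condition in (4).

For the second condition, split the tuples into $\ell!$ classes according to the relative order of their blocks. Within one class, write
$$\sum_A\psi_Az_A=\sum_b\langle\tilde w_b,U_b\rangle,$$
where $b$ is the last block used. Each coordinate of $U_b$ is a sum of the same kind, of degree $\ell-1$, in earlier blocks. Martingale orthogonality and induction on $\ell$ bound the conditional second moment by $d^{\ell(\eta-1)}\sum_Az_A^2$. So (4) holds with $\Gamma=\ell!\,d^{\ell(\eta-1)}$ and $D=d$.

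**No encoder exceeds the limit.** Let $\tau$ be expensive, with cost $c$. Choosing a leaf that attains the maximum in Definition 3.2 gives $P=d^{c+o(1)}$. Lemma B.3 yields
$$\|\Pi F_\tau\|^2\le d^{\ell\eta-(c-\omega)/2+o(1)}+o(1),$$
which tends to zero for small $\eta$.

Choose a finite $\mathcal S$ with $\mathbb P(\mathcal S)\ge1-\delta$. Since $\Pi$ is a contraction, Lemma B.1 gives
$$
\sqrt{R^2}=\|\Pi f\|\le\sqrt{\mathbb P[\text{cheap}]}+\sum_{\tau\in\mathcal S\text{ expensive}}|\mu_\tau|\,\|\Pi F_\tau\|+\sqrt\delta+o(1).
\tag{5}
$$
Let $d\to\infty$ and then $\delta\to0$. ∎

### B.4 Proof of Proposition 4.2

**A selection rule.** Let $\mathcal H$ be a finite family of predictors, one of which lies within distance $2$ of $f$. Suppose we have $n$ fresh labeled examples with $n/\log(2|\mathcal H|)\to\infty$. Clip labels and predictions to $[-L,L]$, where $L=(n/\log(2|\mathcal H|))^{1/8}$. Let $\hat h$ be the clipped predictor with the least empirical squared error.

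By Hoeffding's maximal inequality, the expected uniform deviation of these errors is $O(L^{-2})$. Clipping is 1-Lipschitz. It changes $y$ by $o(1)$ in $L^2$, because $\mathbb Ey^4$ is bounded. Using $\|h-y\|^2=\|h-f\|^2+\Delta$, we obtain
$$
\mathbb E\|\hat h-f\|^2\le\min_{h\in\mathcal H}\|h-f\|^2+o(1). \tag{6}
$$

**Establishing both claims.** There are $\exp(O(s\log q))$ candidates $w'$. For part 1, apply (6) to the predictors $\sum_{\tau\in\mathcal S}\mu_\tau F_\tau$ formed with each $w'$ in place of $w$. Here $\mathcal S$ increases slowly to the set of cheap shapes. All of these predictors are computable from $Z$.

For part 2, the encoder applies (6) to the family $\{f_{w'}\}$. It outputs $\hat h(X)$, rounded to a uniform grid of $2^B$ points on $[-2^{B/2},2^{B/2}]$. The rounding adds $o(1)$ to the error. ∎

### B.5 Proof of Theorem 4.3

Let $\Psi(\rho)=\mathbb E\rho^{\ell(\tau)}$, where $\ell(\tau)$ is the number of leaves of the random shape. Put
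$$
\kappa(\rho)=\tfrac12\log\Big(1+\frac{1-\Psi(\rho)}\Delta\Big),
\qquad
e(\rho)=1-\rho-\alpha\kappa(\rho).
$$
The function $\Psi$ is convex and continuous on $[0,1]$, with $\Psi(0)=0$ and $\Psi'(0)=p$. Hence $\kappa$ is concave and $e$ is convex. Moreover,
$$e(0)=1-\alpha/\alpha^*,\qquad e(1)=0,\qquad-\alpha\kappa'(0)=\gamma .$$
Note also that $\log q=(1+o(1))\log d$.

**Step 1: one labeled example.** Fix $w$. For a set $J$ of blocks, let $X^J$ denote the cells in their active columns. Suppose $|J|/s\to\rho$.

Conditioning on $X^J$ deletes from $\tilde F_\tau$ the maps that use other columns. This leaves a fraction $\rho^{\ell(\tau)}+o(1)$ of the maps and preserves orthogonality. Lemma B.1 therefore gives
$$
\|\mathbb E[f\mid X^J]\|^2\to\Psi(\rho). \tag{7}
$$

Let $\varphi_v$ be the $\mathcal N(0,v)$ density, and let $\phi_J(\cdot\mid X^J)$ be the conditional density of $y$. Since the readout is linear, $f-\mathbb E[f\mid X^J]$ is a normalized sum over the $N$ children of the root. Given $X^J$, its terms are independent and centered. By (7) and Chebyshev's inequality, its conditional variance tends in probability to $v=1-\Psi(\rho)$.

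Apply Lindeberg's replacement argument to the translates of $\varphi_\Delta$, which have bounded third derivative. The expected replacement error is $O(N^{-1/2})$, uniformly over translates. Hence
$$\sup_z\big|\phi_J(z\mid X^J)-\varphi_{\Delta+v}\big(z-\mathbb E[f\mid X^J]\big)\big|\to0$$
in probability. By the central limit theorem, $y-\mathbb E[f\mid X^J]$ converges in law to $\mathcal N(0,\Delta+v)$. It follows that
$$u_J=-\log\big(\sqrt{2\pi\Delta}\;\phi_J(y\mid X^J)\big)$$
converges in law to $\kappa(\rho)+G^2/2$. Also $u_J\ge0$.

Fix $\delta>0$. A subsequence argument gives a constant $L$ such that, for large $d$ and all $J$,
$$\mathbb E\min(u_J,L)\ge\kappa(|J|/s)+\tfrac12-\delta .$$
Since $k/s\to\infty$, Hoeffding's inequality survives a union bound over all $2^s$ sets $J$. Also $\sum_i\xi_i^2/(2\Delta)=k(\frac12+o(1))$ in probability. So with probability $1-o(1)$, simultaneously for all $J$,
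$$
\sum_{i=1}^k\log\frac{\varphi_\Delta(\xi_i)}{\phi_J(y_i\mid X_i^J)}\ge k\big(\kappa(|J|/s)-o(1)\big).
$$

**Step 2: competing tasks.** Let $\Lambda(w')=\prod_i\varphi_\Delta(y_i-f_{w'}(X_i))$ be the likelihood. Let $\mathcal W_J$ be the set of $w'$ that have the same sign as $w$ in every block, and the same column exactly on the blocks $J$. Then $|\mathcal W_J|\le d^{s-|J|}$.

The other columns of such a $w'$ are inactive under $w$. Given $w$, the labels and all active cells, the mean of $\Lambda(w')$ is therefore $\prod_i\phi_J(y_i\mid X_i^J)$. Apply Markov's inequality with factor $4^s$, a union bound over $J$, and Step 1. With probability $1-o(1)$, for all $J$,
$$
\sum_{w'\in\mathcal W_J}\frac{\Lambda(w')}{\Lambda(w)}\le\exp\Big(s\log d\,\big[e(|J|/s)+o(1)\big]\Big). \tag{8}
$$

**Establishing part 2.** Use only the first $\lfloor\alpha's\log d\rfloor$ labels, where $\alpha^*<\alpha'<\alpha$. For this value $e(0)<0$, and convexity gives $e(\rho)\le(1-\rho)e(0)$.

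For each of the $2^s$ sign patterns, compute the maximum-likelihood $w'$ with that pattern. By (8), with probability $1-o(1)$, the candidate with the true signs agrees with $w$ on a set $J$ containing a $1-o(1)$ fraction of the blocks. For that candidate, (7) gives
$$\|f_{w'}-f_w\|^2=2-2\|\mathbb E[f\mid X^J]\|^2\to0 .$$
The number of unused labels is of order $s\log d$, so (6) selects a predictor among the $2^s$ candidates with vanishing error. Output its rounded prediction, as in B.4.

From now on assume $\alpha<\alpha^*$.

**Step 3: the labels reveal little about a few blocks.** Take $\rho>0$ small enough that $e(\rho)>0=e(1)$. By convexity, the maximum of $e$ on $[\rho,1]$ is $e(\rho)$. Fix a set $J_0$ of $\lceil\rho s\rceil$ blocks.

Summing (8) over $J\supseteq J_0$ shows that, with probability $1-o(1)$,
$$-\log\mathbb P(w\mid\Theta,w_{J_0},\text{signs})\le s\log d\,\big(e(\rho)+o(1)\big).$$
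The left side exceeds $s\log d+x$ with probability at most $\exp(-x)$, so the bound also holds in expectation. The signs have entropy $s\log2$. Hence
$$H(w\mid\Theta,w_{J_0})\le s\log d\,\big(e(\rho)+o(1)\big).$$
Since $H(w\mid w_{J_0})=(1-\rho+o(1))\,s\log d$, this gives
$$I(w;\Theta\mid w_{J_0})\ge s\log d\,\big(\alpha\kappa(\rho)-o(1)\big).$$
The Gaussian capacity bound gives $I(w;\Theta)\le k\kappa(0)$. Subtracting,
$$I(w_{J_0};\Theta)\le s\log d\,\big(\alpha\kappa(0)-\alpha\kappa(\rho)+o(1)\big).$$

Let $U$ be any set of $\ell$ blocks. Blocks are independent, so mutual information with $\Theta$ is superadditive over disjoint sets of blocks. By symmetry, $\lfloor|J_0|/\ell\rfloor\,I(w_U;\Theta)\le I(w_{J_0};\Theta)$. Letting $d\to\infty$ and then $\rho\to0$ gives
$$
I(w_U;\Theta)\le(\ell\gamma+o(1))\log d. \tag{9}
$$

**Step 4: screening.** Let $\bar x_a$ be the sum of column $a$ over a neighborhood, normalized to unit variance. Define the score
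$$\mathrm{sc}_a=k^{-1/2}\sum_iy_i\,\bar x_a(X_i).$$
Fix $\eta>0$. Let $\mathcal L$ consist of the $D=\min\{d,\lceil d^{1-\gamma+\eta}\rceil\}$ columns with the largest $|\mathrm{sc}_a|$. We claim that the active column of each block lies in $\mathcal L$ with probability $1-o(1)$. This is trivial if $\gamma\le\eta$, so assume $\gamma>\eta$.

The one-leaf shape has $F_\tau=\sum_aw_a\bar x_a$, and B.1 gives $(\mathbb E[fF_\tau])^2\to p$. By symmetry among the blocks, an active score has squared mean $(\alpha p+o(1))\log d$, conditionally on $w$. Its variance is $O(1)$. By Chebyshev's inequality, its absolute value exceeds
$$\vartheta=\sqrt{2(1+\Delta)(\gamma-\eta/2)\log d}$$
with probability $1-o(1)$.

Given $w$ and the labels, an inactive score is a weighted sum of independent signs with variance $k^{-1}\sum_iy_i^2$. This variance tends to $1+\Delta$ in probability. By the inequalities of Hoeffding and Markov, with probability $1-o(1)$ at most $d^{1-\gamma+\eta/2+o(1)}$ inactive scores exceed $\vartheta$ in absolute value. This is fewer than $D-s$, which proves the claim.

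**Step 5: the posterior on $\ell$ blocks is flat.** Let $\iota=\log\big(q^\ell\,\mathbb P(w_U\mid\Theta)\big)$, evaluated at the true $w_U$. At most $(2D)^\ell$ values of $w_U$ use only columns of $\mathcal L$. By Step 4,
$$
\mathbb P\big[\iota\le\ell(\gamma-2\eta)\log d\big]\le o(1)+(2D)^\ell q^{-\ell}d^{\ell(\gamma-2\eta)}\to0 .
$$
This holds for every $\eta>0$. Also $\mathbb P[\iota\le-x]\le\exp(-x)$ for $x\ge0$. Together these give $\mathbb E(\ell\gamma-\iota/\log d)_+\to0$.

Since $\mathbb E\iota=I(w_U;\Theta)$, inequality (9) now forces $\mathbb E(\iota/\log d-\ell\gamma)_+\to0$. Thus for every $\eta>0$, with probability $1-o(1)$,
$$
\mathbb P(w_U\mid\Theta)\le d^{-\ell(1-\gamma)+\eta}. \tag{10}
$$

**Establishing part 1.** Call a shape cheap or expensive according to $c_\gamma$, or $c_\gamma^{\rm col}$ in the column-wise case.

For the lower bound on accuracy, apply the sum–product encoder with prices $\operatorname{price}_\gamma$ to the columns of $\mathcal L$. Only finitely many subtrees have price below $\omega$, so the encoder fits the budget when $\eta$ is small. For each cheap shape it determines $\sum_{A\subset\mathcal L}w_AT_A$. By Step 4 and (F1), this differs from $F_\tau$ by $o(1)$ in $L^2$. Lemma B.1 gives $\liminf R^2\ge\mathbb P[\text{cheap}]$.

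For the upper bound, let $\tau$ be expensive, with $\ell$ leaves and cost $c$. Set $\psi_A=w_A$ if $A\subset\mathcal L$ and the blocks $U$ of $A$ satisfy (10). Set $\psi_A=0$ otherwise. Steps 4 and 5 give the first condition in (4).

At most $s^\ell$ entries of $\psi$ are nonzero, so
$$\Big(\sum_A\psi_Az_A\Big)^2\le s^\ell\sum_A\psi_A^2z_A^2 .$$
Summing (10) over the $2^\ell$ possible signs gives
$$\mathbb E[\psi_A^2\mid\Theta]\le s^{-\ell}\,2^\ell d^{-\ell(1-\gamma)+\eta}.$$
So (4) holds with $\Gamma=2^\ell d^{-\ell(1-\gamma)+\eta}$.

Since $D\ge d^{1-\gamma}$, a leaf attaining the cost has $P\ge d^{c-o(1)}$. Lemma B.3 gives
$$\|\Pi F_\tau\|^2\le d^{(\ell+1)\eta-(c-\omega)/2+o(1)}+o(1),$$
which tends to zero for small $\eta$. Inequality (5) completes the proof. ∎
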